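# ROBUST RECOVERY OF JOINT SPARSE ARRAY SIGNALS WITHOUT SEPARATION: O(K) DIRECTIONS SUFFICE ON A CENTRAL SUBARRAY, K DIRECTIONS ARE NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust guarantees for the multiple measurement vectors (MMV) model usually rest on the restricted isometry property (RIP), which a sensor array violates when two sources are close. We study a uniform linear array of $m$ sensors with $K$ sources in arbitrary real directions, under arbitrary noise with a known Frobenius bound $\epsilon$. We give a polynomial-time algorithm that returns $O(K)$ real directions and recovers the signal with error $O(\epsilon)$ on any fixed central fraction, less than one, of the array. The constants do not depend on the separation, the signal-to-noise ratio, or the numbers of sensors and snapshots. We also prove that extra directions are necessary. Unless P = NP, no polynomial-time algorithm achieves this with $K+K^{1-\alpha}$ directions for any fixed $\alpha>0$, even if an error of $2^{\mathrm{poly}(m)}\epsilon$ is allowed. The hard instances have exponentially small noise. The same reduction shows that computing the real Waring rank of a binary form is NP-hard.

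**Index Terms—** Multiple measurement vectors (MMV), joint sparsity, array signal processing, Capon spectrum, NP-hardness.

## 1. INTRODUCTION

Array signal processing is a principal motivation for joint sparse recovery. A uniform linear array with $m=2M+1$ sensors has steering vectors $\phi(t)=(e^{ijt})_{|j|\le M}$, where $t\in\mathbb T=\mathbb R/2\pi\mathbb Z$ is the direction. Its $r$ snapshots are

$$\mathbf Y=\mathbf\Phi_S\mathbf X+\mathbf W,\qquad |S|\le K,\qquad \|\mathbf W\|_F\le\epsilon, \tag{1}$$

where $\mathbf\Phi_S$ has columns $\phi(s)$, $s\in S\subset\mathbb T$. We assume nothing else about $S$, $\mathbf X$ or $\mathbf W$.

For matrices with the RIP, Zhang and Wang [1] proved that simultaneous orthogonal matching pursuit (SOMP) [2] is robust, extending the single-vector results [3, 4]. They reach two conclusions:

1. Selecting $\lceil 2.8K\rceil$ columns gives error $O(\|\mathbf W\|_F)$.
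2. Pruning back to $K$ columns preserves this guarantee.

The steering vectors of an array satisfy no RIP. Standard guarantees for atomic norm minimization [5] and MUSIC [6] assume separated sources instead. Without separation the individual directions cannot be estimated stably [7], but one can still ask for a few directions that reproduce the signal $\mathbf\Phi_S\mathbf X$.

Chen, Kane, Price and Song [8] achieved this for one continuous-time signal, with an output size polynomial in $K$ and the logarithm of the signal-to-noise ratio (SNR). The bounds were improved in [9, 10], and [11] obtains a size nearly linear in $K$, with logarithmic factors that depend on the accuracy. Ostrovskii [12] denoises such signals at a nearly optimal rate, but his estimate is not a short sum of steering vectors. To our knowledge, neither conclusion of [1] was known to be attainable in polynomial time for model (1).

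In this paper, we show that the first conclusion survives on a central subarray and that the second does not. Write $\mathbf A^\theta$ for the rows of $\mathbf A$ with $|j|\le(1-\theta)M$. For $0<\theta\le\frac12$, Algorithm 1 finds $\Lambda\subset\mathbb T$ and $\hat{\mathbf X}$ with

$$|\Lambda|\le CK/\theta,\qquad \|(\mathbf\Phi_S\mathbf X-\mathbf\Phi_\Lambda\hat{\mathbf X})^\theta\|_F\le C\theta^{-2}\epsilon, \tag{2}$$

where $C$ is an absolute constant (Theorem 1). It places directions so as to cover the nulls, in the complex plane, of a spatially smoothed Capon spectrum [13, 14]. Unlike [8–10], it reads every sample and makes no claim at the ends of the window.

---

**Algorithm 1: Capon Covering**

**Input:** $\mathbf Y$, sparsity $K\ge1$, noise bound $\epsilon>0$, and $\theta\in(0,\frac12]$.

**Initialize:** $n=\lfloor\theta M/6\rfloor$ and $\tau^2=n\epsilon^2/K$. If $n<C_0K$, take any $m$ distinct directions and go to Estimate.

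**Scan:** form the null depth $L$ in (4) and the active squares of Definition 1.

**Identify:** solve the linear program (11) and round its solution to a set $\Lambda$ as in Section 3.1.

**Estimate:** $\hat{\mathbf X}=\arg\min_{\mathbf U}\|(\mathbf Y-\mathbf\Phi_\Lambda\mathbf U)^\theta\|_F$.

**Output:** $\Lambda$ and $\hat{\mathbf X}$.

---

With $K$ or $K+K^{1-\alpha}$ directions, the same task is NP-hard even for an exponentially large error constant (Theorem 2). Classical hardness proofs for sparse approximation [15] encode the instance in the matrix. Here the matrix is the ordinary array, and the whole instance is encoded in one snapshot.

We use the following notation. The letters $C,c$ denote positive absolute constants that may change between lines. Numbered constants are fixed, and $C_0$ is sufficiently large. Points $z=x+iy$ lie on the cylinder $\mathbb C/2\pi\mathbb Z$, and $|z-w|$ is the distance there. Put $\ln^+=\max\{0,\ln\}$. Integrals $\int_{\mathbb T}$ use the measure $dt/2\pi$.

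The space $\mathcal T_n$ consists of the polynomials $p(z)=\sum_{|j|\le n}p_je^{ijz}$, with $\|p\|^2=\int_{\mathbb T}|p|^2$. For a vector $\mathbf v$, put $\mathbf v[p]=\sum_jp_jv_j$, so that $\phi(t)[p]=p(t)$. The $k$th column of $\mathbf Y$ is $\mathbf Y_k$.

## 2. RESIDUAL ANALYSIS

Throughout this section, (1) holds and $n\ge C_0K$. In particular, $M/n\le12/\theta$. For a finite set $\Lambda\subset\mathbb T$, let $\mathbf R$ be the least-squares residual on the central subarray. By duality,

$$\|\mathbf R_k\|_2=\max\{|\mathbf Y_k[p]|:\ \deg p\le(1-\theta)M,\ p|_\Lambda=0,\ \|p\|\le1\}. \tag{3}$$

For $g\in\mathcal T_n$, define $\mathbf H_kg=(\mathbf Y_k[g\,e^{ilt}])_{|l|\le M-n}$, and let $\mathbf H$ stack $\mathbf H_1,\dots,\mathbf H_r$. Set $\mathbf\Gamma=(\mathbf I+\tau^{-2}\mathbf H^*\mathbf H)^{-1}$. Let $e_z\in\mathcal T_n$ be the evaluation kernel, so that $g(z)=\langle g,e_z\rangle$. The reciprocal Capon spectrum and its *null depth* are

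$$\gamma(z)=\langle\mathbf\Gamma e_z,e_z\rangle=\max_{g\ne0}\frac{|g(z)|^2}{\|g\|^2+\tau^{-2}\|\mathbf Hg\|^2},\qquad L(z)=\ln^+\frac n{\gamma(z)}. \tag{4}$$

We first show that deep nulls are accounted for by the sources and by a short subset of the circle.

**Proposition 1.** *There is a set $E\subset\mathbb T$ of length at most $CK/n$ such that, for every $z=x+iy$,*

$$L(z)\le C_1n\rho+2\sum_{s\in S}\ln^+\frac{\rho}{|z-s|},\qquad \rho=\frac1n+\operatorname{dist}(x,\mathbb T\setminus E). \tag{5}$$

*Proof.* Put $\omega(t)=\tau^{-2}\sum_k|\sum_jW_{jk}e^{-ijt}|^2$, so that $\int_{\mathbb T}\omega\le K/n$. If $g$ vanishes on $S$, only the noise contributes to $\mathbf Hg$. Bessel's inequality then gives $\tau^{-2}\|\mathbf Hg\|^2\le\int_{\mathbb T}|g|^2\omega$. Hence

$$\gamma(z)\ge\kappa(z):=\max_{0\ne g\in\mathcal T_n,\ g|_S=0}\frac{|g(z)|^2}{\int_{\mathbb T}|g|^2(1+\omega)}.$$

We prove (5) with $\kappa$ in place of $\gamma$, in three steps.

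**Step 1: Good filters at most real points.** We use a trace argument as in [12, Proposition 2.1]. Let $D$ be the reproducing kernel of $\{g\in\mathcal T_n:g|_S=0\}$. Then $D(u,u)\le2n+1$ on $\mathbb T$, and its mean is at least $2n+1-K$.

Put $g_u=D(\cdot,u)/(2n+1)$. We have $|g_u|\le1$ on $\mathbb T$, and the mean of $|g_u(t)|^2$ in either variable is at most $1/n$. Therefore

$$I(u)=\int_{\mathbb T}\big(|g_u(t)|^2+(1+n|t-u|)^{-2}\big)\,\omega(t)$$

has mean at most $CK/n^2$. Let $E$ be the open set where $D(u,u)<n$ or $I(u)>1/n$. By Markov's inequality, its length is at most $CK/n$. Thus $\rho\le CK/n\le1/100$.

**Step 2: Reduction to $|y|\le\rho$.** Suppose $y\ge0$ and write $g(z)=e^{-inz}P(e^{iz})$. Reflecting the zeros of $P$ out of the open unit disk preserves $|g|$ on $\mathbb T$ and does not decrease $|g(z)|$. After the reflection,

$$|g(z)|^2=\text{const}\cdot\prod_{j=1}^{2n}e^y|1-a_je^{iz}|^2,\qquad |a_j|\le1.$$

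Each factor equals $e^y+|a_j|^2e^{-y}-2\operatorname{Re}(a_je^{ix})$, which is nondecreasing for $y\ge0$. The symmetry $g(z)\mapsto\overline{g(\bar z)}$ handles $y\le0$. So $\kappa(x+iy)$ is nondecreasing in $|y|$. Since the sum in (5) vanishes for $|y|\ge\rho$, it suffices to treat $|y|\le\rho$.

**Step 3: Moving unwanted zeros.** Choose $u\notin E$ with $|u-z|\le2\rho$, and put $g=g_u$. Then $|g(u)|\ge1/3$, and $|g(w)|\le e^{n|\operatorname{Im}w|}$ everywhere. Let $\zeta_1,\dots,\zeta_J$ be the zeros of $g$ in $|w-z|\le4\rho$, with multiplicity, and write

$$g(w)=h(w)\prod_{j=1}^J\frac{w-\zeta_j}{\rho}.$$

The maximum principle gives $|h|\le12^{-J}e^{17n\rho}$ on the disk $|w-z|\le16\rho$. Also $|h(u)|\ge6^{-J}/3$. Hence $J\le Cn\rho$. Harnack's inequality, applied to $17n\rho-\ln|h|$ on $|w-z|<4\rho$, gives $|h(z)|\ge e^{-Cn\rho}$.

Keep one copy of each $\zeta_j$ that belongs to $S$. For every other $\zeta_j$, multiply $g$ by

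$$\frac{\sin((w-z-\rho)/2)}{\sin((w-\zeta_j)/2)}.$$

The result $\tilde g$ lies in $\mathcal T_n$ and vanishes on $S$. For $|\operatorname{Im}v|\le1$, the quantity $|\sin(v/2)|$ is comparable to the distance from $v$ to $2\pi\mathbb Z$. It follows that

$$|\tilde g(z)|\ge e^{-Cn\rho}\prod_{s\in S}\min\{1,|z-s|/\rho\}.$$

For the same reason, $|\tilde g|\le e^{Cn\rho}$ on $|w-z|\le16\rho$, and $|\tilde g|\le C^J|g|$ at real points outside this disk. So on $\mathbb T$,

$$|\tilde g(t)|^2\le e^{Cn\rho}\big(|g_u(t)|^2+(1+n|t-u|)^{-2}\big).$$

As $I(u)\le1/n$, we get $\int_{\mathbb T}|\tilde g|^2(1+\omega)\le e^{Cn\rho}/n$. Using $\tilde g$ in the definition of $\kappa$ proves (5). $\square$

Next, we show that any set of directions that covers the nulls leaves a small residual.

**Proposition 2.** *Let $\Lambda\subset\mathbb T$ be finite and $b\ge0$. Suppose that for every $z=x+iy$ there is $\varrho\ge0$ with*

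$$2L(z)+2M\varrho\le b+n|y|+\sum_{\lambda\in\Lambda}\ln^+\frac{\varrho}{|z-\lambda|}, \tag{6}$$

*where the sum is zero if $\varrho=0$. Then $\|\mathbf R\|_F\le Ce^b\theta^{-2}\epsilon$.*

The proof writes each test polynomial in (3) as a superposition of multiples of Capon filters. It uses a division formula of Berndtsson's type [16], with the filter squared as in the Briançon–Skoda theorem [17].

*Proof.* Let $p$ be admissible in (3), so that $\deg p\le M-6n$. Define

$$p^\sharp(z)^2=\sum_{j\ge0}(2M)^{-2j}|p^{(j)}(z)|^2.$$

By Parseval's identity, $\|p^\sharp(\cdot+iy)\|\le2e^{(M-6n)|y|}$. By Taylor's formula, $|p|\le e^{2M\varrho}p^\sharp(z)$ on the disk of radius $\varrho$ about $z$. Since $p$ vanishes on $\Lambda$, Jensen's formula and (6) give

$$|p(z)|\,e^{2L(z)}\le e^{b+n|y|}p^\sharp(z). \tag{7}$$

Put $N=M-2n$, and define $A_z\in\mathcal T_n$ and $B_z\in\mathcal T_N$ by

$$A_z=\frac{\mathbf\Gamma e_z}{\gamma(z)},\qquad B_z(w)=\frac{\cos N(w-\bar z)}{\cosh2Ny}.$$

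Both are holomorphic in $w$ and equal $1$ at $w=z$. Hence their derivatives $\bar\partial=\partial/\partial\bar z$ vanish at $w=z$. So does

$$v_z=2B_z\,\bar\partial A_z+A_z\,\bar\partial B_z\in\mathcal T_{M-n}.$$

Consequently, $q_z(w)=v_z(w)\cot\frac{z-w}2$ also belongs to $\mathcal T_{M-n}$.

For real $w$, the smooth function $z\mapsto p(z)A_z(w)^2B_z(w)$ and its $\bar\partial$ derivative decay exponentially as $|y|\to\infty$, because $\deg p<N$ and $\mathbf\Gamma$ is positive definite. The Cauchy–Green formula on the cylinder yields

$$p=-\frac1{2\pi}\iint p(z)\,A_zq_z\,dx\,dy, \tag{8}$$

an identity in $\mathcal T_M$.

We now bound $q_z$. We have $\|\bar\partial e_z\|\le n\|e_z\|$, and $\mathbf\Gamma\preceq\mathbf I$ implies $\|\mathbf\Gamma e_z\|^2\le\gamma(z)$. Therefore

$$\|A_z\|\le\|e_z\|/\gamma(z),\qquad \|\bar\partial A_z\|\le2n\|e_z\|/\gamma(z).$$

On $\mathbb T$, we also have $|B_z|\le2e^{-N|y|}$ and $|\bar\partial B_z|\le4Ne^{-N|y|}$. Thus $\|v_z\|\le4Me^{-N|y|}\|e_z\|/\gamma(z)$.

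For $y\ne0$, the Fourier coefficients of $w\mapsto\cot\frac{z-w}2$ have modulus at most $2$. So $q_z$ is obtained from $v_z$ by a square matrix of order at most $m$ with entries bounded by $2$, and $\|q_z\|\le CM\|v_z\|$.

Using $\|e_z\|\le C\sqrt n\,e^{n|y|}$ and $1/\gamma\le e^L/n$, we obtain

$$|\mathbf Y_k[A_zq_z]|\le\|q_z\|\,\|\mathbf H_kA_z\|\le C\theta^{-2}\sqrt n\,e^{2L(z)-(N-n)|y|}\,\|\mathbf H_k\mathbf\Gamma e_z\|.$$

By Parseval's identity, the mean over $x$ of $\|\mathbf H_k\mathbf\Gamma e_{x+iy}\|^2$ is at most $e^{2n|y|}\|\mathbf H_k\mathbf\Gamma\|_F^2$. Apply $\mathbf Y_k$ to (8), insert (7), and use the Cauchy–Schwarz inequality in $x$. The exponents add up to $(M-6n)+3n-N=-n$, so

$$|\mathbf Y_k[p]|\le C e^b\theta^{-2}\sqrt n\,\|\mathbf H_k\mathbf\Gamma\|_F\int_{\mathbb R}e^{-n|y|}dy.$$

By (3), summing the squares over $k$ gives

$$\|\mathbf R\|_F\le Ce^b\theta^{-2}n^{-1/2}\|\mathbf H\mathbf\Gamma\|_F. \tag{9}$$

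The signal part of $\mathbf H$ has rank at most $K$, since it annihilates every $g$ that vanishes on $S$. The noise part has squared Frobenius norm at most $(2n+1)\epsilon^2$. By the Eckart–Young theorem, the singular values $\sigma_j$ of $\mathbf H$ satisfy

$$\|\mathbf H\mathbf\Gamma\|_F^2\le\sum_j\min\{\sigma_j^2,\tau^2\}\le K\tau^2+(2n+1)\epsilon^2\le4n\epsilon^2.$$

Together with (9), this proves the proposition. $\square$

## 3. ROBUSTNESS WITH O(K) DIRECTIONS

### 3.1. Preliminaries

We reduce (6) to finitely many linear constraints. A triangular factorization of $\mathbf\Gamma$ gives $\gamma=\sum_jd_j|g_j|^2$, with $d_j>0$ and $2n+1$ nonzero polynomials $g_j\in\mathcal T_n$. Let $\mathcal Z$ be the set of their $O(n^2)$ zeros. Then

$$|\nabla\ln\gamma(z)|\le Cn\,\min\big\{\max\{1,\operatorname{dist}(z,\mathcal Z)^{-1}\},\ \|\mathbf\Gamma^{-1}\|^{1/2}\big\}. \tag{10}$$

The first bound follows by factoring each $g_j$ and taking its logarithmic derivative. The second follows from $\|\bar\partial e_z\|\le n\|e_z\|$.

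Tile the strip $|y|\le\pi/4$ by sixteen squares. Subdivide dyadically until every square has side at most $1/n$ and (10) guarantees that $L$ varies by at most $1$ on it. At each level, $O(n^2)$ squares are split near each zero. The partition therefore has $O(n^4\ln(2n\|\mathbf\Gamma^{-1}\|))$ squares, where $\|\mathbf\Gamma^{-1}\|\le1+3K\|\mathbf Y\|_F^2/\epsilon^2$.

**Definition 1.** *For a square $Q$, let $z_Q=x_Q+iy_Q$ be a corner farthest from the real axis. Let $L_Q\ge0$ be an integer with $|L-L_Q|\le2$ on $Q$. Put $C_2=C_1+2$. The square is* active *if $L_Q\ge4C_2$ and $n|y_Q|\le2L_Q$. For an active square, set*

$$f_Q(t)=\min\Big\{1,\ \frac1{L_Q}\ln^+\frac{9L_Q}{n|z_Q-t|}\Big\},\qquad t\in\mathbb T.$$

Algorithm 1 solves the following linear program over nonnegative measures $\nu$ supported on the points $x_Q$:

$$\text{minimize }\nu(\mathbb T)\quad\text{subject to}\quad\int f_Q\,d\nu\ge2\ \text{ for every active }Q. \tag{11}$$

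To round the solution, increase its total mass to the nearest integer above or equal to it. Lay the masses end to end, in cyclic order, as half-open intervals. Give each point one node for every integer in its interval. The resulting multiset $\Lambda_0$ has at least $\nu(I)-1$ nodes in every arc $I$.

Finally, replace each node by $\mu=\lceil72M/n\rceil+2$ directions whose distance from it is at most the smallest side length in the partition. Choose all these directions distinct. They form $\Lambda$.

### 3.2. Robustness

**Theorem 1.** *Suppose that (1) holds and $0<\theta\le\frac12$. Then Algorithm 1 returns at most $CK/\theta$ real directions, and*

$$\|\mathbf R\|_F\le C\theta^{-2}\epsilon,\qquad \|(\mathbf\Phi_S\mathbf X-\mathbf\Phi_\Lambda\hat{\mathbf X})^\theta\|_F\le C\theta^{-2}\epsilon,$$

*where $C$ is an absolute constant. On rational inputs, it runs in time polynomial in the input length.*

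*Proof.* The second error bound follows from the first and the triangle inequality. If $n<C_0K$, then $m\le CK/\theta$, and $m$ distinct directions give $\mathbf R=\mathbf 0$. So assume $n\ge C_0K$.

We first show that (11) has value $O(K)$. With $E$ from Proposition 1, let

$$\nu_0=\sum_{s\in S}\delta_s+n\mathbf 1_E\,dt.$$

Its mass is at most $CK$. Fix an active square $Q$, and let $\rho$ be as in (5) at $x_Q$. Since $n\rho\ge1$,

$$L_Q\le C_2n\rho+2\sum_{s\in S}\ln^+\frac{\rho}{|z_Q-s|}.$$

**Case 1: $n\rho\le L_Q/(2C_2)$.** The last sum is at least $L_Q/4$, and $\rho\le9L_Q/n$. Hence $\sum_{s\in S}f_Q(s)\ge1/4$.

**Case 2: $n\rho>L_Q/(2C_2)$.** Because $L_Q\ge4C_2$, the set $E$ contains the arc of radius $L_Q/(4C_2n)$ about $x_Q$. On this arc $|z_Q-t|\le3L_Q/n$, so $f_Q\ge1/L_Q$. Hence $\int f_Q\,d\nu_0\ge1/(2C_2)$.

Thus a constant multiple of $\nu_0$ meets every constraint. To support it on the points $x_Q$, replace the mass at each $t$ by an equal mass at each of its two cyclic neighbors among them. This doubles the total mass. It decreases no constraint integral, because $f_Q(t)$ is nonincreasing in $|t-x_Q|$. So (11) has value $O(K)$, and $|\Lambda|\le CK/\theta$.

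Next we verify (6). The superlevel sets of $f_Q$ are arcs, and $0\le f_Q\le1$. Integrating over the levels gives

$$\sum_{t\in\Lambda_0}f_Q(t)\ge\int f_Q\,d\nu-1\ge1.$$

Let $z$ lie in an active square $Q$, and let $\lambda$ be one of the directions that replace a node $t$. Since $|z_Q-t|\ge|y_Q|$ is at least the side of $Q$, we have $|z-\lambda|\le4|z_Q-t|$. With $\varrho=36L_Q/n$, it follows that

$$\sum_{\lambda\in\Lambda}\ln^+\frac{\varrho}{|z-\lambda|}\ge\mu L_Q\ge2M\varrho+2L(z)-4.$$

At all other points we take $\varrho=0$. In an inactive square, either $2L\le8C_2+4$ or $2L\le n|y|+5$. For $|y|\ge\pi/4$, Proposition 1 gives $2L\le CK\le n|y|$, as $C_0$ is large. So (6) holds with an absolute constant $b$, and Proposition 2 gives the residual bound.

It remains to consider the running time. The matrix $\mathbf\Gamma$ and its factorization are rational. The partition has polynomial size, and building it requires $\mathcal Z$ and $L$ to only polynomially many bits. The coefficients of (11) may be rounded down with error $m^{-2}$, since twice the feasible measure above then remains feasible. Finally, the directions can be chosen so that $e^{i\lambda}\in\mathbb Q(i)$ has polynomial length. The least-squares step is then exact rational linear algebra. $\square$

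**Remark 1.** *If $\|\mathbf W\|_F$ is unknown, run the algorithm with $\epsilon\approx2^{-j}\|\mathbf Y\|_F$ for $0\le j\le J$. Among the runs that return at most $CK/\theta$ directions, keep the one with the smallest residual. Its error is at most $C\theta^{-2}(\|\mathbf W\|_F+2^{-J}\|\mathbf Y\|_F)$. The accuracy $J$ affects the running time, but not the number of directions. We have not tried to optimize the constants.*

## 4. HARDNESS WITH K DIRECTIONS

### 4.1. Preliminaries

We reduce from the NP-complete problem PARTITION. Given positive integers $w_1,\dots,w_q$ with $q\ge3$, it asks whether $\sum_k\varepsilon_kw_k=0$ for some signs $\varepsilon_k$. Encoding such sums by polynomial interpolation is a known device [18]. The new step is to force the choice of signs by requiring real roots.

In this section, $\|s\|$ is the Euclidean norm of the coefficients of a polynomial $s$. Nonzero constants count as real-rooted. The notation $O^*(\cdot)$ hides a computable factor $2^{\mathrm{poly}}$ in the size of the instance. This factor does not depend on the small parameter being chosen.

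**Proposition 3.** *Put $K_0=4q-2$ and $d=7q-4$. From an instance of PARTITION, one can compute in polynomial time a rational $\sigma>0$ and a rational linear functional $\ell$ on polynomials of degree at most $d$, with the following properties.*

*(a) If the instance is solvable, then $\ell(p)=\sum_{k=1}^{K_0}c_kp(u_k)$ for some distinct $u_k\in[0,q+1]$ and real $c_k$.*

*(b) If it is not, then every real, real-rooted polynomial $s$ of degree at most $K_0$ satisfies*

$$\max_{0\le j\le d-K_0}|\ell(u^js)|\ge\sigma\|s\|.$$

*Proof.* **Step 1: Two admissible values at each of $q$ points.** Put $\pi_k=\prod_{j\ne k}(k-j)$, with $1\le j,k\le q$, and $B=1+\max_kw_k$. Let $b_k=B$ for $k<q$ and $b_q=-(q-1)B$. Define

$$\alpha_k^\pm=\pi_k(b_k\pm w_k).$$

For each $k$, these are two distinct nonzero integers. Numbers $a(1),\dots,a(q)$ are the values of a polynomial of degree at most $q-2$ exactly when $\sum_ka(k)/\pi_k=0$. So such a polynomial with $a(k)=\alpha_k^{\varepsilon_k}$ exists exactly when $\sum_k\varepsilon_kw_k=0$.

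**Step 2: Construction of $\ell$.** Let $\eta>0$ be a small rational number, and put $\xi=\eta^4$. Define

$$P_\pm(v)=(v\mp1)^3-\eta^2(v\mp1),$$

$$F_k=\frac{\alpha_k^+P_+-\alpha_k^-P_-}{\alpha_k^+-\alpha_k^-},\qquad G_k=\frac{\alpha_k^+\alpha_k^-(P_+-P_-)}{\alpha_k^+-\alpha_k^-}.$$

Then $F_k$ is a monic cubic, $\deg G_k\le2$, and $\alpha_k^\pm F_k-G_k=\alpha_k^\pm P_\pm$. In particular, $F_k$ and $G_k$ are coprime. Shrink these polynomials around $k$ and combine them:

$$f_k(u)=\xi^3F_k\Big(\frac{u-k}\xi\Big),\quad g_k(u)=\xi^3G_k\Big(\frac{u-k}\xi\Big),\quad f=\prod_kf_k,\quad g=f\sum_k\frac{g_k}{f_k}.$$

The roots of $f_k$ lie within $O^*(\xi)$ of $k$. For small $\eta$, the $f_k$ are therefore pairwise coprime, and $f$ and $g$ are coprime.

Define $\ell(p)$ as the coefficient of $u^{3q-1}$ in $pg^{-1}\bmod f$. Since $d-K_0=3q-2$, all the numbers $\ell(u^js)$, $0\le j\le d-K_0$, vanish exactly when $sg^{-1}\bmod f$ is constant. For $\deg s\le K_0$, this means

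$$s=af-\beta g,\qquad \deg a\le q-2,\quad\beta\in\mathbb R. \tag{12}$$

Coefficientwise, $f_j=(u-j)^3+O^*(\xi)$ and $g_j=O^*(\xi)$. Hence, if $\|a\|,|\beta|=O^*(1)$, the polynomial (12) satisfies

$$\frac{s(k+\xi v)}{\xi^3\pi_k^3}=c_k^+P_+(v)+c_k^-P_-(v)+O^*(\xi) \tag{13}$$

for complex $|v|\le3$, where

$$c_k^\pm=\pm\frac{\alpha_k^\pm\,(a(k)-\beta\alpha_k^\mp)}{\alpha_k^+-\alpha_k^-}.$$

**Step 3: Solvable instances.** Take $\beta=1$ and the polynomial $a$ from Step 1. The right side of (13) is $\alpha_k^{\varepsilon_k}P_{\varepsilon_k}(v)+O^*(\eta^4)$. At the four points $\varepsilon_k\pm\eta/2$ and $\varepsilon_k\pm2\eta$, the cubic $P_{\varepsilon_k}$ alternates in sign and has modulus at least $3\eta^3/8$. So for small $\eta$, the polynomial $s$ has three real roots within $3\xi$ of each $k$.

For $1\le k\le q-2$, the nonzero integers $a(k)$ and $a(k+1)$ have opposite signs. On $[k+\eta^2,k+1-\eta^2]$, the polynomial $f$ has no zero and $s/f=a+O^*(\eta^2)$. Thus $s$ has a root in each of these intervals as well.

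We have found $3q+(q-2)=K_0$ distinct real roots. Since $\ell$ annihilates all multiples of $s$ of degree at most $d$, Lagrange interpolation at these roots gives (a).

**Step 4: Unsolvable instances.** Normalize (12) by $\max\{\|a\|,|\beta|\}=1$. We claim that no real polynomial within distance $\xi^4$ of $s$ is real-rooted.

Let $\chi=\max_k\min_\pm|a(k)-\beta\alpha_k^\pm|$, and choose minimizing signs $\varepsilon_k$. Dividing by $\pi_k$ and summing gives $|\beta|\,|\sum_k\varepsilon_kw_k|\le q\chi$, so $|\beta|\le q\chi$. Interpolation then gives $\|a\|=O^*(\chi)$. Hence $1/\chi=O^*(1)$. For an index $k$ attaining the maximum, $c_k^+$, $c_k^-$ and their reciprocals are all $O^*(1)$.

Consider $T(v)=c_k^+(v-1)^3+c_k^-(v+1)^3$. Let $t$ be the real cube root of $-c_k^-/c_k^+$, and put $\zeta=te^{2\pi i/3}$. Then $v_0=(1+\zeta)/(1-\zeta)$ is a root of $T$, with

$$|v_0|\le\sqrt3,\qquad \operatorname{Im}v_0=\frac{\sqrt3\,t}{1+t+t^2},\qquad T'(v_0)=-\frac{6c_k^-(v_0+1)^2}{v_0-1}.$$

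So $1/|\operatorname{Im}v_0|$ and $1/|T'(v_0)|$ are $O^*(1)$.

A perturbation of norm at most $\xi^4$ leaves (13) valid. The rescaled perturbed polynomial $\tilde s$ therefore equals $T+O^*(\eta^2)$ on $|v|\le3$. By Cauchy's estimate, $\tilde s(v_0)=O^*(\eta^2)$ and $\tilde s'(v_0)=T'(v_0)+O^*(\eta^2)$. If $\tilde s$ were real-rooted, its logarithmic derivative would give

$$|\tilde s'(v_0)|\le K_0\,|\tilde s(v_0)|/|\operatorname{Im}v_0|.$$

This fails for small $\eta$, which proves the claim.

Fix $\eta=2^{-\mathrm{poly}}$ small enough for all these steps. The map $s\mapsto(\ell(u^js))_j$ now has a rational matrix of polynomial length, so its least nonzero singular value is at least $2^{-\mathrm{poly}}$. Its kernel is (12). A polynomial violating (b) is therefore within relative distance $2^{\mathrm{poly}}\sigma$ of that kernel. For a sufficiently small $\sigma=2^{-\mathrm{poly}}$, this contradicts the claim. $\square$

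### 4.2. Hardness

**Theorem 2.** *Fix $0<\alpha<1$ and an integer $D\ge1$. Given one snapshot $\mathbf Y\in\mathbb Q(i)^m$, an integer $K$ and a rational $\epsilon>0$, it is NP-hard to distinguish the following cases.*

*(a) Model (1) holds for some $S$ and $\mathbf X$.*

*(b) Every set of at most $K+K^{1-\alpha}$ real directions leaves a residual greater than $2^{m^D}\epsilon$ on the sensors $|j|\le M/2$.*

*Proof.* Take $\ell$, $\sigma$, $K_0$ and $d$ from Proposition 3. Put

$$J=K_0^{\lceil1/\alpha\rceil},\qquad K=JK_0,\qquad M=8K.$$

Then $K^{1-\alpha}<J$. For $p\in\mathcal T_M$, let $\tilde p(u)=p(2\arctan u)$. This is the rational function obtained by substituting $e^{it}=(1+iu)/(1-iu)$. For a small rational $\Delta>0$, define $\mathbf Y\in\mathbb Q(i)^m$ by

$$\mathbf Y[p]=\sum_{b=1}^J\sum_{j=0}^d\ell(u^j)\,\Delta^j\,\frac{\tilde p^{(j)}(b)}{j!}. \tag{14}$$

Thus $\mathbf Y$ consists of $J$ copies of $\ell$, each shrunk by the factor $\Delta$.

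**Case 1: The instance is solvable.** Place a source of amplitude $c_k$ at each of the $K$ directions $2\arctan(b+\Delta u_k)$. The moments $\sum_kc_ku_k^j$ equal $\ell(u^j)$ for $j\le d$. They also obey the recurrence with characteristic polynomial $\prod_k(u-u_k)$. Hence they are bounded by $A^{j+1}$ for all $j$, where

$$A=(q+2)^{K_0}+\max_{j\le d}|\ell(u^j)|.$$

For $p=e^{ilt}$ with $|l|\le M$, we have $|\tilde p|\le3^M$ on $|u-b|\le\frac12$. So its $j$th Taylor coefficient at $b$ is at most $3^M2^j$ in modulus. The Taylor expansion of the source signal agrees with (14) through order $d$. For $\Delta\le1/(4A)$, summing the remaining terms shows that (1) holds with

$$\epsilon=A_1\Delta^{d+1},\qquad A_1=2mJ\,3^MA\,(2A)^{d+1}.$$

We use this $\epsilon$ for every instance.

**Case 2: The instance is unsolvable.** Let $|\Lambda|\le K+K^{1-\alpha}<J(K_0+1)$, and put $u_\lambda=\tan(\lambda/2)$ for $\lambda\ne\pi$. For some $b$, at most $K_0$ of these points satisfy $|u_\lambda-b|<\frac12$. Call them near and the others far.

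Let $s$ be the monic polynomial whose roots are the near points. Then $s(b+\Delta u)$ is real-rooted and has norm at least $\Delta^{K_0}$. By Proposition 3(b), there is $j\le d-K_0$ with

$$|\ell(u^js(b+\Delta u))|\ge\sigma\Delta^{K_0}.$$

Define

$$V(u)=(1+u^2)^{-M/2}\prod_{\lambda\text{ far}}\frac{u-u_\lambda}{b-u_\lambda}\ \prod_{b'\ne b}\Big(\frac{u-b'}{b-b'}\Big)^{d+1}.$$

Let $h$ be the Taylor polynomial of $1/V$ of degree $d$ at $b$, and set $\tilde p=(u-b)^j\,s\,V\,h$. Its numerator has degree at most

$$|\Lambda|+(J+1)(d+1)\le6K<M.$$

Since $u^k(1+u^2)^{-M/2}=\sin^k(t/2)\cos^{M-k}(t/2)$, the function $\tilde p$ comes from some $p\in\mathcal T_{M/2}$. This $p$ vanishes on $\Lambda$, including at $\pi$.

Each far factor is $1+(u-b)/(b-u_\lambda)$ with $|b-u_\lambda|\ge\frac12$. Therefore $1/V=O^*(1)$ on $|u-b|\le\frac14$, and all coefficients of the numerator are $O^*(1)$. So $\|p\|\le A_2$ for a computable $A_2=2^{\mathrm{poly}}$ that does not depend on $\Lambda$ or $\Delta$.

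The function $\tilde p$ agrees with $(u-b)^js$ through order $d$ at $b$. It vanishes through order $d$ at every other $b'$. Hence (14) gives

$$|\mathbf Y[p]|=\Delta^j\,|\ell(u^js(b+\Delta u))|\ge\sigma\Delta^d.$$

By (3), the residual on the central half is at least $\sigma\Delta^d/A_2$.

The ratio of this bound to $\epsilon$ is $\sigma/(A_1A_2\Delta)$. It exceeds $2^{m^D}$ for a rational $\Delta$ of polynomial length. $\square$

The real Waring rank of a real binary form of degree $d$ is the least number of $d$th powers of real linear forms of which it is a real linear combination. Over $\mathbb C$, the corresponding rank is computed in polynomial time by Sylvester's algorithm. See [19, 20] for the real case.

**Corollary 1.** *Computing the real Waring rank of a binary form with rational coefficients is NP-hard.*

*Proof.* Consider the form $\sum_j\binom dj\ell(u^j)X^{d-j}Y^j$. For a solvable instance it equals $\sum_kc_k(X+u_kY)^d$, so its rank is at most $K_0$. Conversely, suppose it is a combination of $K_0$ powers $(a_kX+b_kY)^d$ of nonzero real linear forms. Then $s=\prod_k(a_ku-b_k)$ is nonzero and real-rooted, and $\ell(u^js)=0$ for $j\le d-K_0$. By Proposition 3(b), the instance is solvable. $\square$

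**Remark 2.** *Suppose a polynomial-time algorithm returned at most $K+K^{1-\alpha}$ directions with error $2^{\mathrm{poly}(m)}\epsilon$, either on the whole array or for some $\theta\le\frac12$. Its residual would separate the two cases of Theorem 2. Hence, unless P = NP, the output of Algorithm 1 cannot be pruned to $K$ directions efficiently and robustly. The hard instances have exponentially small noise and separation. The theorem does not exclude running times polynomial in the SNR itself, or guarantees with an additive term $\|\mathbf Y\|_F/\mathrm{poly}(m)$.*

## 5. CONCLUSION

We have examined which robust MMV guarantees carry over from RIP matrices to a uniform linear array with unseparated sources. With $O(K)$ real directions, error proportional to the noise is attainable in polynomial time on any fixed central fraction of the array below one. With $K+K^{1-\alpha}$ directions, it is NP-hard even with an exponential constant. Selecting more than $K$ directions is therefore a requirement for any efficient algorithm with such a guarantee, unless P = NP. Two questions remain open: whether $O(K)$ directions and an absolute error constant are efficiently attainable on the entire array, and whether the number of directions can be brought down to $cK$ for every $c>1$.
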